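# Optimal Bahadur remainder for quantile regression of the single-index coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract** The quantile estimator of the index in the single-index coefficient model is usually expanded as an average of independent terms plus a remainder $o_p(n^{-1/2})$. We determine how small any estimator can make this remainder. We assume that the coefficient functions have Hölder smoothness $s>1$ and that the covariates they multiply have $q>2$ moments. The index covariates are bounded and, given the index, independent of the other covariates and the error. Under these and standard regularity conditions, the minimax order of the remainder is found exactly, and it has four regimes. For $s=2$ and $q\ge3$ it is $n^{-7/10}$, and it approaches $n^{-1/2}$ as $q\downarrow2$. The parametric order $n^{-3/4}$ is never attained, even if the residual signs in the linear term are given arbitrary nondegenerate weights. A second-order lower bound for the mean squared error is also obtained.

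**Keywords** Single-index coefficient model · Quantile regression · Bahadur representation · Minimax lower bound · Heavy-tailed covariates · Second-order risk

## 1 Introduction

Suppose that $n$ independent observations follow the single-index coefficient model (SICM)

$$Y=g(X^T\theta)^TZ+\varepsilon,\qquad P(\varepsilon<0\mid X,Z)=\tau, \tag{1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^d$, $|\theta|=1$, $\theta_1>0$, and $g$ is a vector of unknown functions. The numbers $p,d\ge2$ and $\tau\in(0,1)$ are fixed. Put $U=X^T\theta$, $\tilde X=X-E(X|U)$, $\psi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$. Let $f(\cdot|U,Z)$ be the conditional density of $\varepsilon$.

The mean regression version of (1) was studied by Xia and Li (1999). For the quantile version, Zhao et al. (2017a) proposed the minimizing average check loss estimator (MACLE). Their normal limit rests on the Bahadur representation

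$$\hat\theta-\theta=L_n+R_n,\qquad L_n=\frac1n\sum_{i=1}^n\psi_\tau(\varepsilon_i)\{g'(U_i)^TZ_i\}\,G^{+}\tilde X_i, \tag{2}$$

with $R_n=o_p(n^{-1/2})$. Here $G=E[f(0|U,Z)\{g'(U)^TZ\}^2\tilde X\tilde X^T]$. Since $G\theta=0$, we use the Moore–Penrose inverse $G^+$.

For a sample quantile, the remainder has order $n^{-3/4}$ in probability (Bahadur 1966; Kiefer 1967). He and Shao (1996) treated linear regression, and Chaudhuri (1991) treated local polynomial fits. Root-$n$ normality in single-index quantile regression was studied by Wu et al. (2010), Kong and Xia (2012) and Ma and He (2016), and a spline estimator for (1) by Zhao et al. (2017b). These semiparametric results concern particular estimators, and they need no more than $R_n=o_p(n^{-1/2})$. We know of no result that identifies the best possible remainder in these models.

This paper identifies it. For an arbitrary estimator $\hat\theta$, define $R_n$ by (2). Let $\mathcal P(s,q)$ be the class given by conditions C.1–C.5 of the Appendix. Its main requirements are that $X$ is bounded, $g$ has Hölder smoothness $s>1$, $Z$ has $q>2$ conditional moments, the error density is Lipschitz, and $(Z,\varepsilon)$ is independent of $X$ given $U$. Set $h=n^{-1/(2s+1)}$, $\Delta=h^s$ and

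$$r_n=\max\{n^{-1/2}h^{s-1},\,t_n\},\qquad 
t_n=\begin{cases}n^{-1/2}\Delta^{(q-2)/2},&2<q\le2+1/s,\\ n^{-1}(n\Delta)^{1/(q-1)},&2+1/s\le q\le3,\\ n^{-1/2}\Delta^{1/2},&q\ge3.\end{cases} \tag{3}$$

We prove that $r_n$ is the minimax order of $R_n$ over $\mathcal P(s,q)$. For $s=2$, which corresponds to the smoothness used by Zhao et al. (2017a), this gives the following rates.

| Moments of $Z$ | $2<q\le5/2$ | $5/2\le q\le3$ | $q\ge3$ |
|---|---|---|---|
| $r_n$ | $n^{-1/2-(q-2)/5}$ | $n^{-1+3/(5q-5)}$ | $n^{-7/10}$ |

The first term of $r_n$ is the cost of not knowing $g'$. The second arises because $g$ can be learned only to accuracy $\Delta$, so the signs of about $n\Delta$ errors remain undetermined. In the SICM, a large $Z_i$ makes a sign both harder to determine and more influential in $L_n$. This produces the three cases of $t_n$.

The lower bounds use the hypercube prior of Assouad (1983) and compare two draws from the posterior, a device familiar from statistical physics (Zdeborová and Krzakala 2016). The upper bound uses Newton steps with sample splitting, following Schick (1986) and Chernozhukov et al. (2018). The closest lower bounds known to us are the second-order risk bounds of Golubev and Härdle (2000) and Dalalyan et al. (2006) for Gaussian models. The derivative term has a counterpart in the latter paper, but the sign terms have none.

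Section 2 constructs the estimator, and Sect. 3 gives its remainder. The lower bounds are stated in Sect. 4, and Sect. 5 applies them in three examples. The conditions and all proofs are in the Appendix.

## 2 Estimation methodology

Let $C_0$ be the constant in C.1–C.5, let $\|\cdot\|_{(s)}$ be the Hölder norm on $[-1,1]$, and put $\Theta=\{\vartheta:|\vartheta|=1,\ \vartheta_1\ge1/C_0\}$. Fix $B$ with $B^{q-2}\ge2C_0^2$. Since $\delta_n=\sqrt n\,r_n$ is a negative power of $n$, we can fix an integer $\ell$ with $\delta_n^\ell\le n^{-1/2}$.

Split the sample into $\ell+4$ blocks of nearly equal size. For each block $I$, order the blocks so that $I$ comes last, and carry out Steps 1–4.

- **Step 1.** On the first block, let $(\tilde\theta,\hat g)$ minimize
$$\sum_i I(|Z_i|\le B)\,\rho_\tau\{Y_i-\gamma(X_i^T\vartheta)^TZ_i\}$$
over $\vartheta\in\Theta$ and $\|\gamma\|_{(s)}\le C_0$. If $s\ge2$, put $\hat D=\hat g'$. If $s<2$, let $\hat D$ be the piecewise linear interpolant of $\hat g'$ on a regular grid with mesh of order $h$.

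- **Step 2.** On the second block, let $\hat\mu$ minimize $\sum_i|X_i-\mu(X_i^T\tilde\theta)|^2$ over the $C_0$-Lipschitz maps $\mu$ from $[-1,1]$ into the unit ball. For any later block $I'$, define
$$\Psi_{I'}(\vartheta)=\frac1{|I'|}\sum_{i\in I'}\psi_\tau\{Y_i-\hat g(X_i^T\vartheta)^TZ_i\}\,\{\hat D(X_i^T\vartheta)^TZ_i\}\,\{X_i-\hat\mu(X_i^T\vartheta)\}.$$

- **Step 3.** Take an orthonormal basis $v_1,\ldots,v_{p-1}$ of $\tilde\theta^\perp$, and put $\vartheta_k=(\tilde\theta+\Delta v_k)/\sqrt{1+\Delta^2}$. With $I'$ the third block, set
$$\hat G=\Delta^{-1}\sum_k\{\Psi_{I'}(\tilde\theta)-\Psi_{I'}(\vartheta_k)\}v_k^T,\qquad \hat\Gamma=(\hat G+\tilde\theta\tilde\theta^T)^{-1}-\tilde\theta\tilde\theta^T .$$

- **Step 4.** Start from $\vartheta=\tilde\theta$. For each of the remaining $\ell+1$ blocks $I'$ in turn, replace $\vartheta$ by $\vartheta+\hat\Gamma\Psi_{I'}(\vartheta)$, normalized to unit length. Call the result $\hat\theta_I$.

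- **Step 5.** Let $\hat\theta$ be $\sum_I(|I|/n)\hat\theta_I$, normalized to unit length.

An inverse or normalization that is undefined may be assigned any fixed value.

*Remark 1* The purpose of this estimator is to show that (3) is attained. It uses $s$, $q$ and $C_0$, and Step 1 requires a global minimization. We do not claim that MACLE attains (3).

## 3 Asymptotic properties

Throughout, $\theta$ and $L_n$ are evaluated at the law $P$ that generates the data.

**Theorem 1** *Let $s>1$ and $q>2$. The estimator of Sect. 2 satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(s,q)}P(|R_n|>Mr_n)=0 .$$

*Remark 2* Replace $Z$ by $ZI(|Z|\le B)$ throughout Sect. 2, so that the responses with $|Z_i|>B$ no longer affect the estimator. The resulting model satisfies C.1–C.5 with $q=3$ and a larger constant. Hence, for $s\ge2$ and every $q>2$, the remainder $O_p(n^{-(3s+1)/(4s+2)})$ is attainable around the correspondingly trimmed linear term.

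## 4 Lower bounds

The lower bounds already hold in a small submodel. Fix $\theta\in\Theta$, and let $\mathcal P_0$ consist of the laws

$$Y=\gamma(U)T+\varepsilon,\qquad Z=(1,T,T_2,\ldots,T_{d-1})^T, \tag{4}$$

in which $X,T,T_2,\ldots,T_{d-1},\varepsilon$ are independent and the following hold.

- $X$ is uniform on the unit ball, and $T_2,\ldots,T_{d-1}$ are uniform on $\{\pm1\}$.
- $\varepsilon$ has the asymmetric Laplace density $\tau(1-\tau)e^{-\rho_\tau(y)}$.
- $T$ has a symmetric law $\nu$ on $\{|t|\ge1\}$, with $\int|t|^qd\nu\le2$.
- $\|\gamma-\mathrm{id}\|_{(s)}\le1/2$, where $\mathrm{id}(u)=u$.

We take $C_0$ large enough that $\mathcal P_0\subset\mathcal P(s,q)$. The infima below are over all estimators. In Theorems 2 and 3 this includes estimators that know $\theta$.

**Theorem 2** *Let $s>1$, $q>2$ and $0<\eta_n\to0$. Then*

(1) $\displaystyle\inf_{\hat\theta}\sup_{P\in\mathcal P_0}P(|R_n|>\eta_nr_n)\to1$;

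(2) *for every sequence of estimators there is a single $P\in\mathcal P_0$, not depending on $n$, such that* $\displaystyle\limsup_{n\to\infty}P(|R_n|>\eta_nr_n)=1$.

Theorems 1 and 2 show that $r_n$ is the exact minimax order. By part (2), a theorem for fixed distributions cannot give a faster rate throughout the class either.

Weighting, trimming and variable selection change the factor that multiplies $\psi_\tau(\varepsilon_i)$ in (2). The next result allows this factor to depend on $P$ in an arbitrary way.

**Theorem 3** *Let $s>1$, $q>2$, $a_0>0$ and $0<\eta_n\to0$. For each $n$ and $P\in\mathcal P_0$, let $A_{n,P}$ be any measurable $\mathbb R^p$-valued function with $P(|A_{n,P}(X,Z)|\ge a_0)\ge a_0$. Then*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P_0}P\left(\Big|\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi_\tau(\varepsilon_i)A_{n,P}(X_i,Z_i)\Big|>\eta_nn^{-\frac{3s+1}{4s+2}}\right)\to1 .$$
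*This remains true when the supremum is restricted to laws with $|T|=1$.*

By Remark 2, this bound is sharp whenever $s\ge2$. Its exponent is below $3/4$ for every $s$.

The undetermined signs also increase the risk. Note that $nE|L_n|^2$ is the trace of the asymptotic covariance matrix associated with (2).

**Theorem 4** *Let $s>1$, $q>2$ and $\bar q=\min(q,3)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(s,q)}\left\{nE_P|\hat\theta-\theta|^2-nE_P|L_n|^2\right\}\ge c\,n^{-\min\{2s-2,\ s(\bar q-2)\}/(2s+1)} .$$

*Remark 3* For $s>2$ and $q\ge3$, this excess has order at least $n^{-s/(2s+1)}$. That exceeds the second-order term $n^{-(2s-2)/(2s+1)}$ in the Gaussian shift model of Dalalyan et al. (2006). A parametric precursor is the observation of Fisher (1925) that the median of a Laplace sample loses an amount of information of order $\sqrt n$. We do not claim that Theorem 4 is sharp.

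## 5 Examples

*Example 1* Zhao et al. (2017a) require only two moments of $Z$, but they assume that the index density is bounded below. To meet this requirement, let $X$ in (4) be uniform on the unit sphere of $\mathbb R^3$, so that every index is uniform on $[-1,1]$. The proofs of Theorems 2 and 3 apply unchanged to this design. With $s=3$, the model satisfies their distributional conditions, when positive definiteness of $G$ is understood on $\theta^\perp$. Now take $q$ close to 2 in Theorem 2(2). For every $\kappa>1/2$ and every sequence of estimators, we obtain a fixed model in which $R_n$ is not $O_p(n^{-\kappa})$. Thus, under their conditions, the remainder cannot be improved by any power of $n$.

*Example 2* The ordinary single-index model has $d=1$ and $Z\equiv1$. The proofs of Theorems 1 and 3, and of Theorem 2 for $q\ge3$, apply with $T\equiv1$. Under C.1–C.5, the minimax remainder is therefore $n^{-\min(4s-1,\,3s+1)/(4s+2)}$.

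*Example 3* Suppose that $\theta$ is sparse, with at least two nonzero coordinates. The linear term behind the oracle property in Zhao et al. (2017a) is (2) computed from the active coordinates. On $\mathcal P_0$ it satisfies the hypothesis of Theorem 3. Hence, for $s=2$, even perfect variable selection cannot give a uniform remainder of smaller order than $n^{-7/10}$.

## Appendix

With $k=\lceil s\rceil-1$, define
$$\|g\|_{(s)}=\max_{l\le k}\sup_u|g^{(l)}(u)|+\sup_{u\ne v}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^{s-k}} .$$
The class $\mathcal P(s,q)$ consists of the models (1) satisfying the following conditions.

- C.1 $X$ has a density between $1/C_0$ and $C_0$ on its support $\mathcal X$, a convex subset of the unit ball. Also $\theta\in\Theta$.
- C.2 $\|g\|_{(s)}\le C_0$. The function $\mu_\vartheta(u)=E(X|X^T\vartheta=u)$ has a version with values in the unit ball that is $C_0$-Lipschitz in $(u,\vartheta)$, for $|u|\le1$ and unit vectors $\vartheta$ with $|\vartheta-\theta|\le1/C_0$.
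- C.3 $(Z,\varepsilon)$ is independent of $X$ given $U$. Moreover, $E(|Z|^q|U)\le C_0$ and $\lambda_{\min}\{E(ZZ^T|U)\}\ge1/C_0$.
- C.4 $f(\cdot|U,Z)$ is $C_0$-Lipschitz, hence bounded, and $f(0|U,Z)\ge1/C_0$.
- C.5 $v^TGv\ge|v|^2/C_0$ for all $v\perp\theta$.

*Remark 4* The conditional independence in C.3 makes centering $X$ at $E(X|U)$ sufficient to remove the first-order effect of estimating $g$. It holds in Examples 1 and 3 of Zhao et al. (2017a). Conditions C.2, C.4 and C.5 play the roles of their A.3–A.5 and A.8. An intercept in $Z$ is allowed but not required.

Below, $c$ and $C$ are positive constants that do not depend on $n$. We write $\|\cdot\|_2$ for the $L^2(P)$ norm, with estimated quantities held fixed. All stochastic orders in the proof of Theorem 1 are uniform over $\mathcal P(s,q)$. Note that $nh\Delta^2=1$ and

$$t_n=\min\{n^{-1/2}\Delta^{(\bar q-2)/2},\ n^{-1}(n\Delta)^{1/(\bar q-1)}\}. \tag{5}$$

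The first two lemmas are known.

**Lemma 1** *Let $\xi_i$ be independent real random variables, and put $Q(\xi,L)=\sup_xP(x\le\xi\le x+L)$.*

(a) *If the $\xi_i$ are centered and $1\le b\le2$, then $E|\sum\xi_i|^b\le2\sum E|\xi_i|^b$.*

(b) *If $0<\lambda\le L$, then $Q(\sum\xi_i,L)\le C(L/\lambda)\,[\sum\{1-Q(\xi_i,\lambda)\}]^{-1/2}$, where $C$ is absolute.*

*Proof* Part (a) is due to von Bahr and Esseen (1965). Part (b) is the Kolmogorov–Rogozin inequality (Rogozin 1961). □

**Lemma 2** *Let $\mathcal F$ be a uniformly bounded class of functions of $X$ whose sup-norm entropy at radius $\eta$ is at most $C\eta^{-1/s}$, where $s\ge1$. Suppose that a loss $l$ satisfies $|l(F)-l(\tilde F)|\le C|F(X)-\tilde F(X)|$ on $\mathcal F$. Suppose also that $E\{l(F)-l(F_0)\}\ge c\|F-F_0\|_2^2$ for some $F_0\in\mathcal F$ and all $F\in\mathcal F$. Then an empirical minimizer satisfies $\|\hat F-F_0\|_2=O_p(n^{-s/(2s+1)})$, uniformly over laws with the same constants.*

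*Proof* Apply Lemma 3.4.2 and Theorem 3.4.1 of van der Vaart and Wellner (1996) along any sequence of laws, with modulus $C(\eta^{1-1/(2s)}+n^{-1/2}\eta^{-1/s})$. □

**Lemma 3** *Under C.1, a function $F$ with $s$-Hölder norm at most $C$ on the unit ball satisfies $\|\nabla F\|_2\le C(t^{-1}\|F\|_2+t^{s-1})$ for $0<t\le1$.*

*Proof* The convex set $\mathcal X$ has volume at least $1/C_0$ and diameter at most 2, so it contains a ball of radius $c$. Cover $\mathcal X$ by its intersections with the balls of radius $t$ centered at a maximal $t$-separated subset. These sets have bounded overlap, and by convexity each contains a ball of radius $ct$.

On each set, $F$ and $\nabla F$ differ from a Taylor polynomial and its gradient by $O(t^s)$ and $O(t^{s-1})$. By equivalence of norms on polynomials of bounded degree, the $L^2$ norm of that gradient on the set is at most $C/t$ times the $L^2$ norm of the polynomial. Summing squares over the sets proves the lemma. □

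**Lemma 4** *The estimators of Steps 1 and 2 satisfy*
$$|\tilde\theta-\theta|+\|(\hat g-g)(U)\|_2=O_p(\Delta),\qquad \|(\hat\mu-\mu_\theta)(U)\|_2=O_p(n^{-1/3}),$$
$$\|(\hat g'-g')(U)\|_2+\|(\hat D-g')(U)\|_2=O_p(h^{s-1}).$$
*Also, $\hat D$ is bounded and has Lipschitz constant at most $C\Lambda$, where $\Lambda=\max(1,h^{s-2})$.*

*Proof* The choice of $B$ gives $\lambda_{\min}[E\{ZZ^TI(|Z|\le B)|X\}]\ge1/(2C_0)$. By C.4, $E\{\rho_\tau(\varepsilon-y)-\rho_\tau(\varepsilon)|X,Z\}\ge cy^2$ for bounded $y$. The functions $\gamma(x^T\vartheta)$ in Step 1 form a class with entropy $O(\eta^{-1/s})$. Lemma 2 therefore shows that $m(X)=\hat g(X^T\tilde\theta)-g(U)$ has $\|m\|_2=O_p(\Delta)$.

Lemma 3 now gives $\|\hat g'(X^T\tilde\theta)\tilde\theta^T-g'(U)\theta^T\|_2=o_p(1)$. Multiply this matrix on the right by the projection onto $\tilde\theta^\perp$. Since $\|g'(U)\|_2\ge c$ by C.5, and both vectors lie in $\Theta$, we obtain $e:=\tilde\theta-\theta=o_p(1)$. Consequently $\|(\hat g-g)(U)\|_2\le\|m\|_2+C|e|=o_p(1)$. Lemma 3 then gives $\|(\hat g'-g')(U)\|_2=o_p(1)$.

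Next,
$$m(X)=(\hat g-g)(U)+\hat g'(U)X^Te+O(|e|^{\min(s,2)}).$$
Subtracting the conditional mean given $U$ yields $\|g'(U)\tilde X^Te\|_2\le\|m\|_2+o_p(|e|)$. The square of the left side is at least $c\,e^TGe$. By C.5 and $\theta^Te=-|e|^2/2$, this is at least $c|e|^2$ for small $e$. Hence $|e|=O_p(\Delta)$, and the bound for $\hat g$ follows.

Lemma 3 with $t=h$ gives the bound for $\hat g'$. The claims about $\hat D$ follow from the Hölder continuity of $\hat g'$.

Finally, condition on $\tilde\theta$ and apply Lemma 2 with $s=1$. This gives $\|(\hat\mu-\mu_{\tilde\theta})(X^T\tilde\theta)\|_2=O_p(n^{-1/3})$. By C.2, replacing $\tilde\theta$ by $\theta$ costs $O_p(\Delta)$, and $\Delta\le n^{-1/3}$. □

**Lemma 5** *Let the block $I$ be independent of $(\hat g,\hat\mu,\vartheta)$, where $|\vartheta|=1$ and $e=\vartheta-\theta=O_p(\Delta)$. Put $W_I=|I|^{-1}\sum_{i\in I}\psi_\tau(\varepsilon_i)\{g'(U_i)^TZ_i\}\tilde X_i$. Then*
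$$\Psi_I(\vartheta)=W_I-Ge+O_p(r_n+\delta_n|e|).$$

*Proof* We may assume $q\le3$. We first record that

$$\max\{h^{s-1},\ \Delta^{1/2},\ n^{-1/3},\ \Lambda\Delta,\ \Delta^{\min(s-1,1)},\ \Delta^{q-2}\}\le\delta_n,\qquad \Delta n^{-1/3}\le r_n. \tag{6}$$

These follow directly from (5) and $n^{-1/2}\le\Delta\le n^{-1/3}$, apart from the inequality $\Delta^{q-2}\le n^{-1/2}(n\Delta)^{1/(q-1)}$. To check it, write $\Delta=n^{-x}$ and $b=q-1\in(1,2]$. It becomes $x(b-1)+(1-x)/b\ge1/2$. This is linear in $x$ and holds at both $x=0$ and $x=1/2$.

Condition on $(\hat g,\hat\mu,\vartheta)$, and put
$$m(X)=\hat g(X^T\vartheta)-g(U),\qquad m_0(U)=(\hat g-g)(U),$$
$$\hat H=\{X-\hat\mu(X^T\vartheta)\}\hat D(X^T\vartheta)^T,\qquad H=\tilde Xg'(U)^T .$$
The summand of $\Psi_I$ is $\hat HZ\psi_\tau(\varepsilon-Z^Tm)$. The matrix $\hat H$ is bounded, and $\|m\|_2=O_p(\Delta)$. By Lemma 4 and (6),

$$\|\hat H-\tilde X\hat D(U)^T\|_2=O_p(n^{-1/3}+\Lambda|e|),\qquad\|\hat H-H\|_2=O_p(\delta_n). \tag{7}$$

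We first bound the centered part of $\Psi_I-W_I$. The terms $(\hat H-H)Z\psi_\tau(\varepsilon)$ contribute $O_p(n^{-1/2}\delta_n)=O_p(r_n)$. The other terms are
$$\xi=\hat HZ\{\psi_\tau(\varepsilon-Z^Tm)-\psi_\tau(\varepsilon)\}.$$
They satisfy $|\xi|\le C|Z|$ and $P(\xi\ne0|X,Z)\le C\min(1,|Z||m|)$. By C.3,
$$E|\xi|^2\le CE(|Z|^q|m|^{q-2})=O_p(\Delta^{q-2}),\qquad E|\xi|^{q-1}\le CE(|Z|^q|m|)=O_p(\Delta).$$
Apply Lemma 1(a) with $b=2$ and with $b=q-1$. By (5), the centered average of these terms is $O_p(t_n)$.

We now turn to the mean. It equals $E\{\hat HM(U,m)\}$, where $M(u,y)=E\{Z\psi_\tau(\varepsilon-Z^Ty)|U=u\}$. We have $|M(u,y)|\le C|y|$. With $\Sigma(u)=E\{f(0|U,Z)ZZ^T|U=u\}$, we also have
$$|\partial_yM(u,y)+\Sigma(u)|\le CE\{|Z|^2\min(1,|Z||y|)\mid U=u\}\le C|y|^{q-2}.$$
Since $E(\tilde X|U)=0$, (6) and (7) give
$$E\{\hat HM(U,m_0)\}=O_p\{\Delta(n^{-1/3}+\Lambda|e|)\}=O_p(r_n+\delta_n|e|).$$
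Furthermore, $|m-m_0|\le C|e|$ and $\|m-m_0-g'(U)X^Te\|_2=O_p(\delta_n|e|)$. Therefore
$$E[\hat H\{M(U,m)-M(U,m_0)\}]=-E\{H\Sigma(U)g'(U)X^T\}e+O_p\{(\delta_n+\Delta^{q-2})|e|\}.$$
The expectation on the right is $G$, so (6) completes the proof. □

**Proof of Theorem 1** Apply Lemma 5 at the $p$ points used in Step 3. The terms $W_{I'}$ cancel in the differences. Since $G\theta=0$,
$$\hat G=G+O_p(\Delta+r_n/\Delta+\delta_n)=G+O_p(\delta_n).$$
By C.5, $\hat\Gamma=G^++O_p(\delta_n)$.

Consider one update in Step 4, starting from an error $e=O_p(\Delta)$. We have $G^+Ge=e+|e|^2\theta/2$ and $|\theta+G^+W_{I'}|=1+O_p(1/n)$. By Lemma 5, the normalized update is
$$\theta+G^+W_{I'}+O_p(r_n+\delta_n|e|).$$
Its error is $O_p(n^{-1/2}+\delta_n|e|)$. After $\ell$ updates the error is thus $O_p(n^{-1/2})$, and the last update gives $\hat\theta_I=\theta+G^+W_I+O_p(r_n)$. Since $\sum_I(|I|/n)G^+W_I=L_n$, Step 5 proves the theorem. □

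We next construct the prior for the lower bounds. Fix a unit vector $v\perp\theta$, and put $V=v^TX$. Let $f_U$ be the density of $U$, and put $w(u)=E(V^2|U=u)f_U(u)$. Concerning the law of $X$, we use only spherical symmetry, $|X|\le1$, boundedness of $f_U$ and Lipschitz continuity of $w$. These hold for the ball and for the sphere in Example 1.

In model (4), $G$ is $G_\gamma$ times the projection onto $\theta^\perp$, where
$$G_\gamma=\tau(1-\tau)\,ET^2\int\gamma'(u)^2w(u)\,du\in[c,C].$$

Call $(\gamma,\nu)$ *strict* if $\|\gamma-\mathrm{id}\|_{(s)}<1/2$ and $\int|t|^qd\nu<2$. Fix a strict pair; constants may now depend on it.

Divide $[-1,1]$ into $J=\lceil1/h\rceil$ equal bins with left endpoints $u_j$. Let $\phi(x)=\exp[-1/\{x(1-x)\}]$ on $(0,1)$, and let $\phi=0$ elsewhere. For $\omega\in\{\pm1\}^J$, put
$$\phi_j(u)=\lambda\Delta\,\phi\{J(u-u_j)/2\},\qquad\gamma_\omega=\gamma+\sum_j\omega_j\phi_j,\qquad G_\omega=G_{\gamma_\omega}.$$
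The law of $T$ will be either $\nu$ or

$$\nu_z=(1-\lambda z^{-q})\nu+\lambda z^{-q}\,\mathrm{Unif}\{-z,z\},\qquad z\to\infty,\quad z\le1/\Delta. \tag{8}$$

For a small fixed $\lambda>0$, all these models belong to $\mathcal P_0$.

The $\phi_j$ have disjoint interiors of support, and $\int\phi_j'=0$. Since $\gamma'w$ is uniformly continuous,

$$\max_{\omega,\omega'}|G_\omega-G_{\omega'}|\le C\sum_j\Big|\int\phi_j'\gamma'w\Big|=o(h^{s-1}). \tag{9}$$

If $\gamma=\mathrm{id}$, the right side is $O(\Delta)$, because $w$ is Lipschitz.

Draw $\omega$ uniformly and generate the data from $\gamma_\omega$. Then draw $\omega'$ from the posterior, independently of $\omega$ given the data. For any quantity $F(\omega)$, which may also depend on the data, and any statistic $\hat F$,

$$\Pr\{|\hat F-F(\omega)|\le r\}^2\le\Pr\{|F(\omega)-F(\omega')|\le2r\}. \tag{10}$$

Indeed, by Jensen's inequality the left side is at most the probability that both $F(\omega)$ and $F(\omega')$ lie within $r$ of $\hat F$.

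Condition on all covariates. Let $p_{j,+}$ and $p_{j,-}$ be the joint densities of the responses $Y^{(j)}$ in bin $j$ under $\omega_j=1$ and $\omega_j=-1$. The triples $(\omega_j,\omega_j',Y^{(j)})$ are independent over $j$. Given either value of $\omega_j$, the subdensity of $Y^{(j)}$ on the event $\{\omega_j'\ne\omega_j\}$ is

$$\frac{p_{j,+}\,p_{j,-}}{p_{j,+}+p_{j,-}}\in\Big[\tfrac12\min(p_{j,+},p_{j,-}),\ \min(p_{j,+},p_{j,-})\Big]. \tag{11}$$

A shift of the error density by $y$ has Kullback–Leibler divergence at most $Cy^2$. The Bretagnolle–Huber inequality $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p,p')}$ (Tsybakov 2009, Lemma 2.6) therefore gives

$$\int\min(p_{j,+},p_{j,-})\ge\frac12\exp\Big(-C\Delta^2\sum_{i\in\text{bin }j}T_i^2\Big). \tag{12}$$

The same bound holds if one response is omitted.

Call an observation in bin $j$ *typical* if
$$|V_i|\ge c_0,\qquad\phi_j(U_i)\ge c_0\Delta,\qquad|\phi_j'(U_i)|\ge c_0h^{s-1}.$$
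The probability of being typical tends to one as $c_0\downarrow0$, uniformly in $n$. We fix a small $c_0$. The two *candidates* of an observation are the values $\{\gamma(U_i)\pm\phi_j(U_i)\}T_i$.

Consider the following three cases.

| Case | Law of $T$ | Condition on $T_i$ | Condition on $Y_i$ | $\pi$ | $\beta$ | $\sigma$ |
|---|---|---|---|---|---|---|
| (a) | $\nu$ | $\lvert T_i\rvert\le2$ | above both candidates | $1$ | $1$ | $h^{s-1}$ |
| (b) | $\nu$ | $\lvert T_i\rvert\le2$ | strictly between them | $1$ | $\Delta$ | $1$ |
| (c) | $\nu_z$ | $\lvert T_i\rvert=z$ | strictly between them | $z^{-q}$ | $z\Delta$ | $z$ |

In each case, let $K$ count the typical observations that meet both conditions and lie in a bin with $\omega_j\ne\omega_j'$. Put $k=n\pi\beta$ and
$$a_i(\omega)=\psi_\tau\{Y_i-\gamma_\omega(U_i)T_i\}\,\gamma_\omega'(U_i)\,T_i\,|V_i| .$$

**Lemma 6** *In each case, $EK\ge ck$ for large $n$. If $k\to\infty$, then $\Pr(K\ge ck)\to1$. For large $n$, every counted observation satisfies*
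$$|a_i(\omega)-a_i(\omega')|\ge c\sigma,\qquad|a_i(\omega)/G_\omega-a_i(\omega')/G_{\omega'}|\ge c\sigma .$$

*Proof* In cases (b) and (c), the two values of $\psi_\tau$ have opposite signs, and $\gamma_\omega',\gamma_{\omega'}'\ge1/2$. In case (a), both values equal $\tau$, and $|\gamma_\omega'(U_i)-\gamma_{\omega'}'(U_i)|\ge2c_0h^{s-1}$. Together with (9), this proves the last assertion.

Call $i$ *marked* if it is typical and meets the condition on $T_i$. This event depends only on the covariates and has probability of order $\pi$. Call a bin *good* if $\Delta^2\sum T_l^2\le C_1$ over that bin.

Given a marked observation, its own contribution to this sum is at most one. The contribution of the others has mean at most $Cnh\Delta^2=C$. By Lemma 1(a), its centered absolute moment of order $\bar q/2$ is at most $Cnh\Delta^{\bar q}\to0$. Hence, for a large fixed $C_1$, the bin is good with conditional probability tending to one, uniformly.

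It follows that the expected number of marked observations in bad bins is $o(n\pi)$. The number in good bins therefore has mean at least $cn\pi$. If $k\to\infty$, then $n\pi\to\infty$, and this number exceeds $cn\pi$ with probability tending to one.

For a marked $i$, the condition on $Y_i$ has probability at most $C\beta$ under either candidate. It has mass at least $c\beta$ under the minimum of the two densities of $Y_i$. A minimum of products is at least the product of the minima. So (11) and (12) show that a marked observation in a good bin is counted with probability at least $c\beta$, given the covariates. This proves $EK\ge ck$. If $k\to\infty$, it also shows that $E(K|\text{covariates})\ge ck$ with probability tending to one.

Given the covariates, the bins contribute independently to $K$. The contribution of a bin is at most the number of its marked observations that meet the condition on $Y_i$. Given $\omega$ alone, that number is binomial with mean at most $Ckh$. Thus
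$$E\{\mathrm{Var}(K|\text{covariates})\}\le CJ(kh+k^2h^2)\le C(k+k^2h).$$
This is $o(k^2)$ when $k\to\infty$, and Chebyshev's inequality finishes the proof. □

**Proof of Theorem 2** If $r_n=n^{-1/2}h^{s-1}$, use case (a). Otherwise, if $q\ge3$, use case (b). In both cases $k\to\infty$ and $\sigma\sqrt k=nr_n$.

In the remaining situation, use case (c) with
$$z=M_n^{-1}\min\{\Delta^{-1},(n\Delta)^{1/(q-1)}\},\qquad M_n=\min(\log n,\eta_n^{-1}).$$
Then $k=n\Delta z^{1-q}\ge M_n^{q-1}\to\infty$. By (5),
$$\sigma\sqrt k=(n\Delta z^{3-q})^{1/2}=M_n^{-(3-q)/2}\,nt_n\ge\eta_n^{1/2}\,nr_n$$
for large $n$.

In all cases,
$$nv^T\{L_n(\omega)-L_n(\omega')\}=\sum_i\mathrm{sign}(V_i)\{a_i(\omega)/G_\omega-a_i(\omega')/G_{\omega'}\}.$$
The posterior depends on the data only through $(U_i,T_i,Y_i)_{i\le n}$. By symmetry, the signs of the $V_i$ are therefore independent and uniform, given $\omega$, $\omega'$ and $(U_i,|V_i|,T_i,Y_i)_{i\le n}$. Lemmas 1(b) and 6 now yield
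$$\Pr\{|L_n(\omega)-L_n(\omega')|\le2\eta_nr_n\}\le\frac{C}{\sqrt k}\Big(1+\frac{\eta_nnr_n}{\sigma}\Big)+o(1)\to0 .$$
Apply (10) with $F(\omega)=\theta+L_n(\omega)$. Uniformly over estimators, we obtain

$$\max_\omega P_\omega(|R_n|>\eta_nr_n)\to1. \tag{13}$$

This proves part (1).

For part (2), equip the set of pairs $(\gamma,\nu)$ defining $\mathcal P_0$ with the metric
$$\|\gamma-\bar\gamma\|_{C^1}+\int t^2\,d|\nu-\bar\nu| .$$
This space is complete, by the Arzelà–Ascoli theorem and Fatou's lemma. The strict pairs are dense, as is seen by mixing any pair with $(\mathrm{id},\mathrm{Unif}\{\pm1\})$.

For fixed $n$, convergence in this metric implies convergence of the sample law in total variation. It also implies convergence of $L_n$ at every sample with no zero error. Hence $P\mapsto P(|R_n|>\eta_nr_n)$ is lower semicontinuous, and the sets
$$\mathcal O_N=\bigcup_{n\ge N}\{P:P(|R_n|>\eta_nr_n)>1-1/N\}$$
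are open.

The models in (13) converge to the chosen strict pair uniformly in $\omega$, because $h^{s-1}\to0$ and $z^{2-q}\to0$. Thus every $\mathcal O_N$ is dense. By Baire's theorem their intersection is nonempty, which proves part (2). □

**Proof of Theorem 3** Use $\gamma=\mathrm{id}$ and $\nu=\mathrm{Unif}\{\pm1\}$. Write $A_\omega$ for the weight function under $\gamma_\omega$. For each $\omega$, some coordinate of $A_\omega(X,Z)$ has modulus at least $a_1=a_0/\sqrt p$ with probability at least $a_0/p$. We work in that coordinate.

Call an observation *useful* if it is typical and meets this bound. If $c_0$ is small, an observation is useful with probability at least $a_0/(2p)$, given $\omega$. With probability tending to one, there are then at least $cn$ useful observations, and every bin has at most $Cnh$ observations. In that event, at least $cJ$ bins contain at least $cnh$ useful observations each.

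Given $\omega$ and such covariates, the events $\{\omega_j'\ne\omega_j\}$ are independent. By (11) and (12), each has probability at least $c$. So, with probability tending to one, at least $cJ$ bins both contain $cnh$ useful observations and have $\omega_j'\ne\omega_j$.

Condition on the covariates and on $(\omega,\omega')$, and consider one such bin. Let $\xi_i$ be the chosen coordinate of
$$\psi_\tau\{Y_i-\gamma_\omega(U_i)T_i\}A_\omega(X_i,Z_i)-\psi_\tau\{Y_i-\gamma_{\omega'}(U_i)T_i\}A_{\omega'}(X_i,Z_i).$$
As a function of $Y_i$, it is constant between the two candidates. It is also constant on the half-line on the other side of $\gamma_\omega(U_i)T_i$. For a useful observation these two constants differ by at least $a_1$, whatever $A_{\omega'}$ may be.

Under the product density $p_{j,\omega_j}$, both sets have probability at least $c\Delta$. Hence $1-Q(\xi_i,a_1/2)\ge c\Delta$. Put $L=c_1\sqrt{nh\Delta}$, which tends to infinity. Lemma 1(b) gives $Q(\sum_{i\in\text{bin }j}\xi_i,L)\le Cc_1$ under this product density.

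By (11), the actual conditional density of $Y^{(j)}$ is at most $Cp_{j,\omega_j}$. For a small fixed $c_1$, the concentration function of the bin sum at $L$ is therefore at most $1/2$ under the actual conditional law.

The bin sums remain independent under our conditioning. A second application of Lemma 1(b) gives
$$\Pr\Big(\Big|\sum_{i=1}^n\xi_i\Big|\le2\eta_n\sqrt{n\Delta}\Big)\le C\,\frac{L+\eta_n\sqrt{n\Delta}}{L\sqrt J}+o(1)\to0 .$$
Since $\sqrt{n\Delta}/n=n^{-(3s+1)/(4s+2)}$, the theorem follows from (10). □

**Proof of Theorem 4** Put $b_n=\max(h^{2s-2},\Delta^{\bar q-2})$, which is the rate in the theorem. Use $\gamma=\mathrm{id}$ and $\nu=\mathrm{Unif}\{\pm1\}$. Choose among case (a), case (b), and case (c) with $z=1/\Delta$, so that $\sigma^2k=nb_n$.

We apply the van Trees argument (Gill and Levit 1995) on the sphere. Independently of $\omega$, draw $\theta$ from a fixed smooth density $\varpi$ that is supported in $\Theta$ and has finite Fisher information. Let $p_\theta$ be the sample density averaged over $\omega$. It is Lipschitz in $\theta$ for each sample. Its spherical score is $E(S_\omega|\theta,\text{data})$, where
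$$S_\omega=\sum_i\psi_\tau\{Y_i-\gamma_\omega(U_i)T_i\}\,\gamma_\omega'(U_i)\,T_i\,(X_i-U_i\theta).$$

Put $\bar G=EG_\omega$. Then $E|S_\omega|^2=(p-1)n\bar G$. By the symmetry of the $V_i$ and Lemma 6,
$$E|S_\omega-S_{\omega'}|^2\ge E\sum_i\{a_i(\omega)-a_i(\omega')\}^2\ge cnb_n .$$
By rotation invariance, the constant does not depend on $\theta$. Consequently,
$$E|\nabla\log(\varpi p_\theta)|^2=E|S_\omega|^2-\tfrac12E|S_\omega-S_{\omega'}|^2+O(1)\le(p-1)n\bar G-cnb_n .$$

Let $\mathcal R=E|\hat\theta-\theta|^2$ be the Bayes risk. We may assume $\mathcal R\le C/n$, since otherwise the conclusion is immediate. On the sphere, the tangential part of a constant vector $a$ has divergence $-(p-1)a^T\theta$. Integration by parts therefore gives
$$E\{(\hat\theta-\theta)^T\nabla\log(\varpi p_\theta)\}=(p-1)E(\hat\theta^T\theta)\ge(p-1)(1-\sqrt{\mathcal R}).$$
By the Cauchy–Schwarz inequality,
$$n\mathcal R\ge(p-1)/\bar G+cb_n-O(n^{-1/2}).$$

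On the other hand, $nE_P|L_n|^2=(p-1)/G_\omega$ in these models. By (9) with $\gamma=\mathrm{id}$, its prior mean is $(p-1)/\bar G+O(\Delta^2)$. Since $b_n\ge\Delta$, both error terms are $o(b_n)$. A supremum is at least a prior average, so the theorem follows. □
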